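\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ftrue}{f^{\mathrm{o}}}
\newcommand{\mutrue}{\mu_{\mathrm{o}}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Lhat}{\widehat{\mathcal{L}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\LP}{L_2(P_X)}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

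\title{Benefit of deep learning in polynomial time: Annealed noisy gradient descent competes with the best network of proportional width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki and Akiyama showed that noisy gradient descent can exploit the non-convexity of a neural network model and converge faster than every linear estimator. Their bound on the training time is exponential in the sample size $n$. We obtain this benefit in polynomial time, for two-layer ReLU networks on a sphere of fixed dimension and input densities bounded above and below. The algorithm is noisy gradient descent with ridge regularization and a geometric cooling schedule. For \emph{every} regression function, a student of width $C_0k$ attains $1+\varepsilon$ times the excess risk of the \emph{best} network of width $k$ and bounded norm, plus $O(k\log n/n)$. Neither $C_0$ nor the degree of the polynomial depends on $k$, and no separation, sign or rank condition is imposed. For infinitely wide teachers with polynomially decaying output weights, this gives the minimax rate up to a logarithm. That rate is polynomially faster than the rate of any linear estimator, and than any rate that holds on the convex hull of the model. The proof does not use mixing. It rests on a landscape theorem: a student that is worse than a network narrower by a constant factor can be improved by moving a bounded number of neurons, over a barrier whose height is of the order of their squared distance divided by the width.
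\end{abstract}

\section{Introduction}

Neural networks can place their basis functions where the target needs them. In nonparametric regression this ability yields rates that no linear estimator, and hence no kernel ridge estimator, can reach \cite{SH20,HS20}. These results concern a global minimizer of the empirical risk among networks of a given size. For two-layer ReLU networks of width $k$, the known method for finding one takes time exponential in $k$ \cite{ABMM18}, and the problem is NP-hard already for two-dimensional inputs \cite{FH23}.

Suzuki and Akiyama \cite{SA21} asked whether a tractable training algorithm enjoys the same advantage. They fixed the input dimension, took an infinitely wide teacher with decaying output weights, and proved that noisy gradient descent attains a rate that can be close to $1/n$. Linear estimators are slower because they cannot tell this model from its convex hull. The analysis, however, waits for the dynamics to approach its Gibbs distribution at inverse temperature of order $n$. As the authors note, the resulting cost may be exponential in $n$.

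The usual routes to efficient training do not close this gap. In the neural tangent kernel regime \cite{JGH18,ZWLYZ26} the network inherits the rates of a kernel method. Convex, greedy and mean field methods \cite{Bach17,SX22,PN23,Chi22a} do learn features, but their guarantees are typically expressed through a norm of the target. Such a guarantee holds on a convex set, so it cannot improve on the minimax rate of the convex hull. Sharper guarantees rely on non-degeneracy of the solution \cite{Chi22b}, or on a well-conditioned teacher with no more neurons than input dimensions \cite{AS23}. The algorithms of \cite{CDGKM23,DK23} need no such condition and are polynomial in the dimension, but they are superpolynomial in $k$.

We prove that, in fixed dimension, noisy gradient descent on a network of width $C_0k$ satisfies after polynomially many iterations the oracle inequality that one would prove for the global empirical risk minimizer of width $k$:
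\[
\|\fhat-\ftrue\|_{\LP}^2\le(1+\varepsilon)\min_{g\in\calN_k}\|g-\ftrue\|_{\LP}^2+C\frac{k\log n}{n}.
\]
Here $\calN_k$ is the set of ReLU networks of width $k$ and bounded norm, and $k$ may grow with $n$. We are not aware of an earlier polynomial-time method that returns a network of width $O(k)$ with this guarantee. The paper makes three contributions.
\begin{itemize}
\item The inequality holds target by target, without realizability, and the student is wider only by a constant factor. Every approximation bound for $\calN_k$ therefore becomes a polynomial-time learning bound for noisy gradient descent.
\item For the ReLU counterpart of the teacher model of \cite{SA21}, we determine the minimax exponent and show that noisy gradient descent attains it. It exceeds the exponents of linear estimators and of the convex hull in every dimension and for every summable polynomial decay.
\item We identify the reason for efficiency. Bad local minima exist, but they can be left along paths of bounded dimension, over barriers proportional to the current error per neuron. Geometric cooling keeps the temperature at this scale.
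\end{itemize}

\paragraph{Other related work}
Spurious local minima of ReLU students were exhibited in \cite{SS18}, and they can persist at every width \cite{ZBGL26}. Barriers between wide networks are bounded in \cite{FB17,Bat26}. For an algorithmic conclusion we also need the path to move only a bounded number of neurons.

Several of our tools come from elsewhere. Langevin dynamics reaches a law of small Fisher information without mixing \cite{BCESZ22}, and Liu et al.\ \cite{LMRRW24} showed that such locally stationary laws can solve inference problems. Monotonicity of divergences along the dynamics is used for wide networks in \cite{TGHSS26}. Path arguments for annealing go back to \cite{HKS89}, and Sorkin \cite{Sor91} observed that geometric cooling is efficient when barriers shrink with the energy. Our accounting with groups of $r$ neurons is modelled on the analysis of local search for $k$-means \cite{CKM16,FRS16}. The gluing of local pieces follows Whitney extension theory in Sobolev spaces \cite{FIL14}. Local search for sparse regression \cite{AxS21} needs a restricted condition number, which is infinite here because neurons can be arbitrarily close.

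\section{Problem setting and model}

Let $\Sd\subset\Real^{d+1}$ be the unit sphere, where $d\ge1$ is fixed. We observe i.i.d.\ pairs $(x_i,y_i)_{i=1}^n$ in $\Sd\times\Real$ with input distribution $P_X$, and we estimate $\ftrue(x)=\EE[y\mid x]$. The empirical risk is $\Lhat(f)=\frac1n\sum_i(y_i-f(x_i))^2$, and the excess risk of $f$ is $\|f-\ftrue\|_{\LP}^2$.

\begin{Assumption}\label{ass}
We have $|y|\le1$ almost surely, and $P_X$ has a density with values in $[1/\Lambda,\Lambda]$ with respect to the uniform distribution on $\Sd$.
\end{Assumption}

We write $\|\cdot\|$ for the $L_2$-norm of the uniform distribution, $\|\cdot\|_n$ and $\ip{\cdot}{\cdot}_n$ for the empirical norm and inner product, and $|\cdot|$ for the Euclidean norm.

\subsection{Model of true functions}

Let $\sigma(u)=\max\{u,0\}$. The networks against which we compete are
\[
\calN_k(R)=\Big\{\sum_{m=1}^kc_m\sigma(\omega_m^\top x)\ \Big|\ \omega_m\in\Sd,\ \sum_{m=1}^k|c_m|\le R\Big\},\qquad\calN_k=\calN_k(1).
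\]
The bounds $1$ on the labels and on the norm are a normalization. If both are replaced by $R$, one divides the labels by $R$, and the term $k\log n/n$ is multiplied by $R^2$.

The oracle inequality assumes nothing about $\ftrue$. To compare rates we use the infinitely wide teacher model
\[
\calF_\alpha=\Big\{\sum_{m=1}^\infty c_m\sigma(\omega_m^\top x)\ \Big|\ \omega_m\in\Sd,\ |c_m|\le c_\alpha m^{-\alpha}\Big\}\qquad(\alpha>1),
\]
where $c_\alpha\sum_mm^{-\alpha}=1/2$. As in \cite{SA21}, the decay of the output weights controls the capacity, and the free directions make the model non-convex. Their teacher uses rescaled sigmoids on a cube. We use ReLU units on the sphere, as in \cite{AS23}.

\section{Estimators}

{\bf Linear estimator}~
An estimator is linear if $\fhat(x)=\sum_{i=1}^ny_i\varphi_i(x_1,\dots,x_n,x)$ for measurable functions $\varphi_i$ that are square integrable in $x$. Kernel ridge regression with any kernel is an example.

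\medskip\noindent
{\bf Annealed noisy gradient descent with regularization}~
The student has width $M$, and both of its layers are trained:
\[
f_W(x)=\sum_{m=1}^Ma_m\sigma(w_m^\top x),\qquad W=(a_m,w_m)_{m=1}^M\in\Real^{M(d+2)}.
\]
Training proceeds in stages $j=0,\dots,J$, where $J=\lfloor\log_2n\rfloor$. The inverse temperature, the ridge parameter and the objective of stage $j$ are
\[
\beta_j=2^j,\qquad\lambda_j=\frac{M\log n}{\beta_j},\qquad F_j(W)=\Lhat(f_W)+\frac{\lambda_j}2|W|^2.
\]
Fix an integer $b$ and put $\eta=n^{-6b}$. Start from any $W_{-1}$ with $|W_{-1}|\le1$. Stage $j$ starts from $W_{j-1}$, draws its length uniformly from $\{1,\dots,n^{7b}\}$, and repeats
\begin{equation}\label{eq:ngd}
W\leftarrow W-\eta\beta_j\nabla F_j(W)+\sqrt{2\eta}\,\xi
\end{equation}
that many times, with independent standard Gaussian vectors $\xi$ and with $\sigma'(0)=0$. Its last iterate is $W_j$. The estimator $\fhat$ is $f_{W_J}$ clipped to $[-1,1]$.

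The total number of iterations is at most $(J+1)n^{7b}$. Since $\beta_j\lambda_j$ does not depend on $j$, the schedule tempers the likelihood under a fixed Gaussian prior. The algorithm never prunes, adds or reinitializes a neuron.

\section{Convergence rate of estimators}

\subsection{Minimax lower bounds for linear and general estimators}

For the lower bounds, let $P_X$ be uniform and let $y\in\{-1,1\}$ have conditional mean $\ftrue(x)$. Define
\[
R_{\mathrm{all}}(\calF)=\inf_{\fhat}\sup_{\ftrue\in\calF}\EE\|\fhat-\ftrue\|^2,
\]
and let $R_{\mathrm{lin}}(\calF)$ be the same quantity with the infimum restricted to linear estimators.

\begin{Theorem}\label{thm:lower}
For $d\ge1$ and $\alpha>1$, with constants depending only on $d$ and $\alpha$,
\[
R_{\mathrm{lin}}(\calF_\alpha)\gtrsim n^{-\frac3{d+3}},\qquad
R_{\mathrm{all}}(\mathrm{conv}(\calF_\alpha))\gtrsim n^{-\frac{d+3}{2d+3}},\qquad
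R_{\mathrm{all}}(\calF_\alpha)\gtrsim n^{-1+\frac1{2\alpha+3/d}}.
\]
Moreover, $R_{\mathrm{all}}(\calN_k)\gtrsim k/n$ for $6\le k\le n^{d/(2d+3)}$.
\end{Theorem}

Appendix~\ref{app:lower} contains the proof, which uses standard techniques. The first two exponents are those found by Parhi and Nowak \cite{PN23} for the unit ball of the ReLU variation space. The theorem serves as the benchmark for the upper bound.

\subsection{Upper bound for deep learning}

The dynamics and the landscape are linked by the following notion.

\begin{Definition}
A point $W$ is \emph{$(q,H,\tau)$-stable} for a function $F$ if there is no continuous path from $W$ that changes at most $q$ neurons, satisfies $F<F(W)+H$ throughout, and ends at a point where $F<F(W)-\tau$.
\end{Definition}

The first proposition says that one stage of \eqref{eq:ngd} performs a local search over such paths.

\begin{Proposition}\label{prop:dyn}
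For every $q$ there is $B=B(d,q)\ge1$ with the following property. Let $A>0$, let $b\ge b_0(d,q,A)$, let $n\ge n_0(d,q,A,b)$, and let $M\le n$. Fix any data with $x_i\in\Sd$ and $|y_i|\le1$, and any $W_{j-1}$ with $\beta_jF_j(W_{j-1})\le n^3$. Then, with probability at least $1-n^{-3}$,
\[
W_j\text{ is }\Big(q,\frac{A\log n}{\beta_j},\frac{B\log n}{\beta_j}\Big)\text{-stable for }F_j,
\qquad F_j(W_j)\le F_j(W_{j-1})+B\lambda_j.
\]
\end{Proposition}

It is essential that $B$ does not depend on $A$. A longer run crosses higher barriers without losing accuracy.

The second proposition is deterministic. Call $W$ \emph{generic} if the vectors $w_m$ are nonzero and pairwise non-parallel. Call the inputs \emph{$\upsilon$-regular} if, for all $m\ge1$, $R>0$ and $v\in\calN_m(R)$,
\begin{equation}\label{eq:reg}
\|v\|_n^2\le2\Lambda\|v\|^2+R^2m\upsilon,\qquad\|v\|^2\le2\Lambda\|v\|_n^2+R^2m\upsilon.
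\end{equation}
Under Assumption~\ref{ass} this holds with high probability for $\upsilon=O(\log n/n)$.

\begin{Proposition}\label{prop:land}
There are constants $q,C_0,C_1\ge1$, depending only on $d$ and $\Lambda$, with the following property. Let the inputs be $\upsilon$-regular and the labels arbitrary. Let $k\ge1$, $M\ge C_0k$, $g\in\calN_k$ and $\lambda,\tau>0$. For a generic $W$ put
\[
G^2=\frac{\|f_W-g\|^2}M+\tau,
\]
and suppose that $C_1(1+|W|^2+MG^2/\lambda)^2\upsilon\le\tau$. If $W$ is $(q,C_1G^2,\tau)$-stable for $\Lhat(f_W)+\frac\lambda2|W|^2$, then
\[
\Lhat(f_W)+\frac\lambda4|W|^2\le\Lhat(g)+C_1(M\tau+\lambda).
\]
\end{Proposition}

The proof compares a price with a gain. Let $E=\|f_W-g\|^2$. We show that a neuron can always be freed, by reweighting boundedly many others, at a price of $O(E/M)$. We also show that, for any $r$, the difference $g-f_W$ splits stably into $O(M/r+k)$ corrections. Each correction reweights $O(r)$ existing neurons but needs only $O(1)$ free ones. If the student is worse than $g$, one correction gains about $E/(M/r+k)$. This exceeds the price once $r$ and $M/k$ are large constants.

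Together the two propositions give the main result.

\begin{Theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $C_0=C_0(d,\Lambda)$ be as in Proposition~\ref{prop:land}. For every $\varepsilon\in(0,1]$ there are $b$, $C$ and $n_0$, depending only on $d,\Lambda,\varepsilon$, such that the following holds for all $n\ge n_0$, $k\ge1$ and $C_0k\le M\le n$. With probability at least $1-1/n$ over the data and the algorithm,
\[
\|\fhat-\ftrue\|_{\LP}^2\le(1+\varepsilon)\min_{g\in\calN_k}\|g-\ftrue\|_{\LP}^2+C\frac{M\log n}n.
\]
\end{Theorem}

\begin{Corollary}\label{cor}
Suppose Assumption~\ref{ass} holds, and take $b$ from Theorem~\ref{thm:main} with $\varepsilon=1$.
\begin{enumerate}
\item[(i)] If $\ftrue\in\calN_k$ and $M=\lceil C_0k\rceil\le n$, then $\EE\|\fhat-\ftrue\|_{\LP}^2\lesssim k\log n/n$.
\item[(ii)] If $\ftrue\in\calF_\alpha$ and $M=\lceil(n/\log n)^{1/(2\alpha+3/d)}\rceil$, then
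\[
\EE\|\fhat-\ftrue\|_{\LP}^2\lesssim\Big(\frac{\log n}n\Big)^{1-\frac1{2\alpha+3/d}}.
\]
\end{enumerate}
The constants depend only on $d$, $\Lambda$ and, in (ii), $\alpha$.
\end{Corollary}

All proofs for this subsection are in Appendix~\ref{app:upper}. In (i) the teacher may have many more neurons than dimensions, and they may be arbitrarily close and nearly cancel.

\subsection{Comparison between linear estimators and deep learning}

By Theorem~\ref{thm:lower}, the rate in Corollary~\ref{cor}(ii) is minimax optimal up to a logarithm. So is the rate in (i) when $6\le k\le n^{d/(2d+3)}$. For every $d\ge1$ and $\alpha>1$ the exponents are ordered as
\[
\underbrace{\frac3{d+3}}_{\text{linear estimators}}<\underbrace{\frac{d+3}{2d+3}}_{\text{convex hull}}<\underbrace{1-\frac1{2\alpha+3/d}}_{\text{noisy gradient descent}}.
\]
For $d=9$ and $\alpha=3$ they are about $0.25$, $0.57$ and $0.84$. As $d\to\infty$ they tend to $0$, $1/2$ and $1-1/(2\alpha)$.

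The second inequality shows that no guarantee that is uniform over a convex set containing $\calF_\alpha$ can give our rate. Noisy gradient descent therefore exploits the non-convexity of the model itself, and it does so in polynomial time.

\section{Conclusion}

In fixed dimension, annealed noisy gradient descent on a two-layer ReLU network matches, in polynomial time, the best norm-bounded network that is narrower by a constant factor. This gives a polynomial-time and minimax optimal form of the separation proposed in \cite{SA21}. The result is one of complexity and not a practical schedule. The width factor $C_0$ and the degree $b$ depend on $d$, and our values for them are very large. The proof uses the two-sided density bound on the sphere. General input distributions and deeper networks remain open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first collect analytic facts that are used in both appendices. The measures describing networks are signed and finitely supported, and $|\nu|_1$ is the total variation. For a measure $\nu$ on $\Sd$ let $f_\nu(x)=\sum_\omega\nu(\omega)\sigma(\omega^\top x)$. Since $\sigma(u)=(|u|+u)/2$, the odd part of $f_\nu$ is the linear function $\frac12\sum_\omega\nu(\omega)\omega^\top x$.

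The integral operator with kernel $\sigma(\omega^\top x)$ multiplies spherical harmonics of degree $l$ by a number $\hat\sigma_l$. For all even $l$ we have $|\hat\sigma_l|\asymp(1+l)^{-(d+3)/2}$ \cite[Appendix D]{Bach17}. Hence the even part of $f_\nu$ satisfies
\begin{equation}\label{eq:funk}
\|f_\nu^{\mathrm{even}}\|\asymp\sup\big\{\ip\phi\nu\ \big|\ \phi\text{ smooth and even},\ \|\phi\|_{H^{(d+3)/2}(\Sd)}\le1\big\}.
\end{equation}

A \emph{chart} consists of a unit vector $\mathbf e$ and a smooth even function $\chi:\Sd\to[0,1]$ that vanishes near $\mathbf e^\perp$. Identify $\mathbf e^\perp$ with $\Real^d$ and put $u(\omega)=\omega/(\omega^\top\mathbf e)-\mathbf e$. For measures $\nu$ on $\Sd$ and $\kappa$ on $\Real^d$, define
\[
\nu^\flat=\sum_{\omega:\,\chi(\omega)>0}\chi(\omega)|\omega^\top\mathbf e|\,\nu(\omega)\,\delta_{u(\omega)},\qquad
\sfT\kappa(x)=\frac12\sum_u\kappa(u)|(\mathbf e+u)^\top x|.
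\]
Then $\sfT\nu^\flat$ is the even part of $f_{\chi\nu}$. Let $\calH$ be the homogeneous Sobolev space $\dot H^{(d-1)/2}(\Real^d)$, with scalar, vector or matrix values. A \emph{bump at scale $\rho$} is a smooth function $\theta$ supported in a given ball of radius $\rho$, with $|\nabla^l\theta|\le C_l\rho^{-l}$ for all $l\ge0$. By scaling, $\|\theta\|_\calH\lesssim\rho^{1/2}$.

\begin{Lemma}\label{lem:chart}
Fix a chart and a ball $B_0\subset\Real^d$. The constants below depend only on $d$, $B_0$, the bump constants, and $\chi$ up to rotation. Call $\varphi$ a \emph{test function} if $\varphi\in C_c^\infty(\Real^d)$ and $\|\nabla^2\varphi\|_\calH\le1$.
\begin{enumerate}
\item[(a)] If $\kappa$ is supported in $B_0$, then $\sfT\kappa=f_\gamma$ for a measure $\gamma$ with twice as many atoms and $|\gamma|_1\lesssim|\kappa|_1$. Moreover, $\|\sfT\kappa\|\lesssim\sup_\varphi\ip\varphi\kappa$, the supremum being over test functions.
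\item[(b)] For every $\nu$ there is a linear functional $V$ on $\calH$, of norm $\lesssim\|f_\nu\|$, such that $\ip\psi{\nu^\flat}=V(\nabla^2\psi)$ for all $\psi\in C_c^\infty(B_0)$.
\item[(c)] Suppose each point lies in at most $m$ of the sets $O_i$. Then $\|\sum_i\Phi_i\|_\calH^2\lesssim m\sum_i\|\Phi_i\|_\calH^2$ whenever $\Phi_i\in C_c^\infty$ is supported in $O_i$. Consequently the local norms
\[
e(O)=\sup\{V(\Phi)\mid\Phi\in C_c^\infty,\ \supp\,\Phi\subset O,\ \|\Phi\|_\calH\le1\}
\]
satisfy $\sum_ie(O_i)^2\lesssim m\|f_\nu\|^2$.
\item[(d)] A test function satisfies $|\nabla\varphi(u)-\nabla\varphi(u')|\lesssim|u-u'|^{1/2}$. If $\kappa$ annihilates affine functions and is supported in a subset of $B_0$ of diameter $\rho$, then $\|\sfT\kappa\|\lesssim\rho^{3/2}|\kappa|_1$.
\item[(e)] Let $\theta$ be a bump at scale $\rho$. Let $\tilde\varphi$ be a test function minus an affine function, with $|\tilde\varphi|\lesssim\rho^{3/2}$ on the ball of $\theta$. Then
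\[
\|\theta\nabla^2\tilde\varphi\|_\calH+\rho^{-1}\|\theta\nabla\tilde\varphi\|_\calH+\rho^{-2}\|\theta\tilde\varphi\|_\calH\lesssim1.
\]
\item[(f)] Let $\Theta\in C_c^\infty$ take values in $[0,1]$. Suppose $\nabla\Theta$ is a sum of $O(1)$ terms $\rho_l^{-1}\theta_l$, where $\theta_l$ is a bump at scale $\rho_l$. Then $\|\Theta\Phi\|_\calH\lesssim\|\Phi\|_\calH$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $\gamma$ put weight $\kappa(u)|\mathbf e+u|/2$ on each of the points $\pm(\mathbf e+u)/|\mathbf e+u|$. For $\phi$ as in \eqref{eq:funk} we have $\ip\phi\gamma=\ip\varphi\kappa$, where $\varphi(u)$ is $|\mathbf e+u|\,\phi((\mathbf e+u)/|\mathbf e+u|)$ times a fixed cutoff equal to $1$ on $B_0$. This $\varphi$ has bounded $H^{(d+3)/2}(\Real^d)$-norm.

(b) Apply \eqref{eq:funk} to $\chi(\omega)|\omega^\top\mathbf e|\psi(u(\omega))$. For $\psi$ supported in $B_0$ the homogeneous and inhomogeneous Sobolev norms are equivalent, so $|\ip\psi{\nu^\flat}|\lesssim\|f_\nu\|\,\|\nabla^2\psi\|_\calH$. The Hahn--Banach theorem gives $V$.

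(c) For odd $d$, the norm of $\calH$ is the $L_2$-norm of a derivative, and we apply Cauchy--Schwarz pointwise. For even $d$, its square is a constant times
\[
\iint\frac{|\nabla^{d/2-1}\Phi(u)-\nabla^{d/2-1}\Phi(u')|^2}{|u-u'|^{d+1}}\,\dd u\,\dd u',
\]
and at most $2m$ of the $\Phi_i$ contribute at each pair $(u,u')$. For the consequence, evaluate $V$ at $\sum_ie(O_i)\Phi_i$, where $\Phi_i$ nearly attains $e(O_i)$.

(d) The first claim is the embedding of $\dot H^{(d+1)/2}$ into $\dot C^{1/2}$. The second follows from (a) after subtracting from $\varphi$ its affine Taylor polynomial at a point of the support.

(e) By scaling we may take $\rho=1$. Split the test function into the frequencies above and below $1$. The high part is bounded in $H^{(d+3)/2}$, and hence uniformly. The derivatives of the low part of each order $l\ge2$ are bounded by Cauchy--Schwarz, because $|z|^{1-d}$ is integrable near $0\in\Real^d$. Thus the low part minus the affine function is bounded on the ball, together with each of its derivatives. The claim follows, since multiplication by $\theta$ is bounded on inhomogeneous Sobolev spaces.

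(f) For $d=1$ we have $\calH=L_2$. For $d\ge2$, scaling gives $\|\Theta\|_{\dot H^{d/2}}\asymp\|\nabla\Theta\|_{\dot H^{d/2-1}}\lesssim1$. The Kato--Ponce inequality \cite{GO14} states that
\[
\|\Theta\Phi\|_\calH\lesssim\|\Theta\|_\infty\|\Phi\|_\calH+\|(-\Delta)^{(d-1)/4}\Theta\|_{L_{2d/(d-1)}}\|\Phi\|_{L_{2d}}.
\]
By Sobolev embedding, the last two factors are $\lesssim\|\Theta\|_{\dot H^{d/2}}$ and $\lesssim\|\Phi\|_\calH$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Linear estimators.} Condition on the inputs and write $Sf=\sum_if(x_i)\varphi_i$. Let $Y_1,\dots,Y_D$ be an orthonormal basis of the harmonics of even degree at most $L$. Then $D\asymp L^d$ and $\sum_pY_p(x)^2=D$. Take $\ftrue=c_\alpha\sigma(\omega^\top\cdot)$ with $\omega$ uniform. The labels have conditional variance at least $3/4$, and $\EE_\omega[Y_p(\omega)\ftrue]=c_\alpha\hat\sigma_lY_p$ when $Y_p$ has degree $l$. By Bessel's inequality in $\omega$, the average risk is at least a constant times
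\[
L^{-(d+3)}\sum_p\|SY_p-Y_p\|^2+\sum_i\|\varphi_i\|^2.
\]
If $\sum_p\ip{SY_p}{Y_p}\le D/2$, the first sum is at least $D/4$. Otherwise
\[
D/2\le\sum_i\Big\langle\varphi_i,\sum_pY_p(x_i)Y_p\Big\rangle\le\sqrt D\sum_i\|\varphi_i\|,
\]
and the second sum is at least $D/(4n)$. The risk is therefore $\gtrsim\min\{L^{-3},L^d/n\}$. Take $L\asymp n^{1/(d+3)}$.

\emph{General estimators.} Use a chart with $\chi=1$ on $\{|u|\le2\}$. Choose $10h$-separated points $z_1,\dots,z_N$ in the unit ball, where $h\asymp N^{-1/d}$ and $h\le1$. Fix a vector $z$ of length $h$, and let $\kappa_l=2\delta_{z_l}-\delta_{z_l+z}-\delta_{z_l-z}$. Lemma~\ref{lem:chart}(d) gives $\|\sfT\kappa_l\|^2\lesssim h^3$.

For $p\in\Real^N$, test $\sum_lp_l\kappa_l$ against $\psi=\sum_lp_l\theta_l$, where $\theta_l$ is a bump at scale $h/2$ centered at $z_l$ with $\theta_l(z_l)=1$. The pairing equals $2|p|^2$, and $\|\nabla^2\psi\|_\calH\lesssim h^{-3/2}|p|$ by (c). The measure $\gamma$ in (a) satisfies $\gamma^\flat=\kappa$ here, so (b) gives $\|\sum_lp_l\sfT\kappa_l\|^2\gtrsim h^3|p|^2$.

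Consider $f_p=a\sum_lp_l\sfT\kappa_l$ for $p\in\{-1,1\}^N$. Each $f_p$ has $6N$ neurons with weights $O(a)$. If $Na$ is small, then $|f_p|\le1/2$, and changing one sign changes the law of the sample by $O(na^2h^3)$ in Kullback--Leibler divergence. Take $a=c(nh^3)^{-1/2}$ with a small constant $c$. Assouad's lemma \cite[Theorem 2.12]{Tsy09} bounds the minimax risk of this family below by a constant times $Na^2h^3\asymp N/n$.

If $N\le n^{d/(2d+3)}$, then $Na\lesssim c$, so the family lies in both $\calN_{6N}$ and $\mathrm{conv}(\calF_\alpha)$. If $N\le n^{1/(2\alpha+3/d)}$, then $a\lesssim cN^{-\alpha}$, so it lies in $\calF_\alpha$. The choices $N=\lfloor k/6\rfloor$, $\lfloor n^{d/(2d+3)}\rfloor$ and $\lfloor n^{1/(2\alpha+3/d)}\rfloor$ give the three bounds.
\end{proof}

\section{Proofs of Propositions~\ref{prop:dyn} and \ref{prop:land}, Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:upper}

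\subsection{Auxiliary lemmas}

In Lemmas~\ref{lem:prune} and \ref{lem:dec}, the \emph{student} $\mu=\sum_{m=1}^Mc_m\delta_{\omega_m}$ has pairwise non-parallel directions, and the \emph{teacher} $\mutrue$ has at most $k$ atoms, where $k\ge1$. We put
\[
\nu=\mutrue-\mu,\qquad E=\|f_\nu\|^2,\qquad s\mu=\sum_ms_mc_m\delta_{\omega_m}\quad(s\in\Real^M).
\]
In a chart, $V$ and $e(\cdot)$ refer to this $\nu$. The \emph{student points} and \emph{teacher points} are the images $u(\omega)$ of the respective atoms with $\chi(\omega)>0$. All constants in these two lemmas depend only on $d$.

The first lemma frees one neuron at a low price.

\begin{Lemma}\label{lem:prune}
There are $c_0>0$ and $q_0$ with the following property. If $I\subset\{1,\dots,M\}$ and $k+|I|\le c_0M$, there is $s\in[-1,1]^M$ such that
\[
|\supp\,s|\le q_0,\qquad I\cap\supp\,s=\emptyset,\qquad\max_ms_m=1,\qquad\|f_{s\mu}\|^2\lesssim E/M.
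\]
\end{Lemma}

\begin{proof}
We will choose a large integer $r_0$ and then a small $c_0$, both depending only on $d$. Averaging over $\mathbf e$ gives a unit vector such that at most $c_0M$ student directions have $|\omega_m^\top\mathbf e|<c\,c_0$, for a constant $c>0$. Take a chart in which $\chi$ is a fixed function of $|\omega^\top\mathbf e|$ that equals $1$ outside this band.

Let $P$ be the set of student and teacher points, so that $M/2\le|P|\le2M$. \emph{Mark} the teacher points, the points of $I$, and the student points with $\chi<1$. At most $2c_0M$ points are marked.

\emph{Step 1: a tree.} Put $P_j=P$ at a level $j$ so large that $P$ is $10^{-j}$-separated. Descending in $j$, let $P_j$ be a maximal $10^{-j}$-separated subset of $P_{j+1}$, until one point remains. The nodes are the pairs $(j,z)$ with $z\in P_j$. The parent of $(j+1,z')$ is $(j,z)$, where $z$ is a nearest point to $z'$ in $P_j$. The leaves are identified with $P$. By packing, each node has at most $D=O(1)$ children.

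The leaves below $(j,z)$ include $z$ and lie within $\frac{10}910^{-j}$ of $z$. Conversely, every point of $P$ within $\frac1310^{-j}$ of $z$ is below $(j,z)$. Indeed, its ancestor at level $j+1$ is within $\frac4910^{-j}$ of $z$, so $z$ is the nearest point of $P_j$ to that ancestor. Give $(j,z)$ the ball with center $z$ and radius $10^{-j-1}$. It follows that the points of $P$ in this ball are leaves below the node, and that two nodes with intersecting balls are comparable in the tree.

\emph{Step 2: most branching nodes are good.} A node is \emph{branching} if it has at least two children. There are at least $(|P|-1)/D$ branching nodes. A \emph{twig} is a child of a branching node that has at most $r_0$ leaves. Nested twigs have different numbers of leaves. Hence each leaf is below at most $r_0$ twigs, and each point of $\Real^d$ lies in at most $r_0$ twig balls. All twig balls lie in a fixed ball $B_0$.

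Call a twig \emph{spoiled} if it has a marked leaf, or if its ball $O$ has $e(O)^2>CE/M$. By Lemma~\ref{lem:chart}(c), we can choose $C$, depending on $r_0$ and $c_0$, so that at most $3r_0c_0M$ twigs are spoiled.

Call a branching node \emph{bad} if it has a spoiled twig as a child, or two children that are not twigs. Call it \emph{good} otherwise. The subtree of nodes with more than $r_0$ leaves has at most $|P|/r_0$ minimal elements, and so at most that many branch points. The number of bad nodes is thus at most $n_{\rm bad}=(3r_0c_0+2/r_0)M$.

Attach each branching node to its nearest branching ancestor, and delete the bad nodes. At most $Dn_{\rm bad}+1$ components remain. If none contained a descending chain of $2d+5$ nodes, we would have
\[
(M/2-1)/D\le n_{\rm bad}+(Dn_{\rm bad}+1)D^{2d+5}.
\]
Since $M\ge1/c_0$, this is false when $r_0$ is large and $c_0$ is small. So there is a descending chain of $2d+5$ good nodes.

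\emph{Step 3: a linear relation.} Let $u_0$ be a leaf below the last node of the chain. Each of the other $2d+4$ nodes has a child off the path to $u_0$. If no such child is a twig, then the child on the path is a twig, and so are all children of the later nodes. This happens at most once. We obtain $2d+3$ pairwise incomparable unspoiled twigs. Their balls $O_l$ are disjoint, and $O_l$ lies within $O(\rho_l)$ of $u_0$, where $\rho_l$ is its radius.

Let $\theta_l$ be a bump on $O_l$ with values in $[0,1]$ that equals $1$ at the center. For $p\in\Real^{2d+3}$ put $s_m=\sum_lp_l\theta_l(u(\omega_m))$ if $\chi(\omega_m)>0$, and $s_m=0$ otherwise. We require that $\sum_ms_mc_m\omega_m=0$ and that $\kappa=\sum_lp_l\theta_l\mu^\flat$ annihilates affine functions. These are $2d+2$ linear equations, so there is a solution with $\max_l|p_l|=\max_lp_l=1$. The first three assertions follow, with $q_0=(2d+3)r_0$. Also $f_{s\mu}=\sfT\kappa$, because the odd part vanishes and $\chi(\omega_m)=1$ on the support of $s$.

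Let $\varphi$ be a test function, and let $\tilde\varphi$ be $\varphi$ minus its affine Taylor polynomial at $u_0$. By Lemma~\ref{lem:chart}(d), $|\tilde\varphi|\lesssim\rho_l^{3/2}$ on $O_l$. The balls contain no teacher point, so (b) and (e) give
\[
\ip\varphi\kappa=\ip{\tilde\varphi}\kappa=-\sum_lp_lV(\nabla^2(\theta_l\tilde\varphi))\lesssim\sum_le(O_l)\lesssim\sqrt{E/M}.
\]
Part (a) completes the proof.
\end{proof}

We will use the following form of Carath\'eodory's theorem twice.

\begin{Lemma}\label{lem:cara}
Let $z_1,\dots,z_N\in\Real^{d+1}$ sum to zero. Then $(1,\dots,1)$ is a sum of at most $N$ nonnegative vectors $p$, each having at most $d+2$ nonzero entries and satisfying $\sum_lp_lz_l=0$.
\end{Lemma}

\begin{proof}
By Carath\'eodory's theorem, the support of any nonzero nonnegative relation contains the support of one with at most $d+2$ nonzero entries. Subtract the largest multiple of the latter that preserves nonnegativity. The support shrinks, and we repeat.
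\end{proof}

A \emph{move} is a pair $(s,\gamma)$, where $s\in[-1,1]^M$ and $\gamma$ is a measure on $\Sd$. It removes $s\mu$ from the student and adds $\gamma$ on free neurons. Its \emph{increment} is $v=f_\gamma-f_{s\mu}$. The next lemma is the central step. Its constants do not depend on $r$ or $\rho$.

\begin{Lemma}\label{lem:dec}
Let $r\ge1$ be an integer, let $\rho>0$, and put $N=M/r+k$. There are $O(N)$ moves $(s_i,\gamma_i)$, with increments $v_i$, such that each $s_i\in[0,1]^M$ has $O(r)$ nonzero entries, each $\gamma_i$ has $O(1)$ atoms, and
\begin{align}
&\sum_is_i=(1,\dots,1),\qquad\sum_iv_i=f_\nu,\label{eq:dec1}\\
&\sum_i\|v_i\|\lesssim\sqrt{NE}+\rho^{3/2}(|\mu|_1+|\mutrue|_1),\label{eq:dec2}\\
&\sum_i|\gamma_i|_1\lesssim\rho^{-3/2}\sqrt{NE}+|\mutrue|_1.\label{eq:dec3}
\end{align}
\end{Lemma}

\begin{proof}
If $\rho\ge1$, remove the student atoms $r$ at a time and add the teacher atoms one at a time. So let $\rho<1$. Fix $d+1$ charts whose functions $\chi$ sum to $1$. Steps 1--4 take place in one of them.

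\emph{Step 1: a Whitney cover.} Consider the closed balls that are centered at a student point and contain at least $r$ student points. Repeatedly select a smallest one that is disjoint from those already selected. At most $M/r$ are selected. Let $Z$ consist of their centers, the teacher points and the origin, so that $|Z|\lesssim N$. Every ball under consideration meets a selected ball of no larger radius. Its center is therefore within twice its radius of $Z$.

The function $\delta(u)=\max\{\rho,\dist(u,Z)\}$ is $1$-Lipschitz. Take a maximal disjoint family of balls with centers $u_Q$ and radii $\delta(u_Q)/1000$. Let $Q$ be the concentric closed ball of radius $\rho_Q=\delta(u_Q)/100$. The concentric balls of radius $\rho_Q/2$ cover $\Real^d$. Each $Q$ meets $O(1)$ others, its \emph{neighbors}, and they have comparable radii. Hence there is a partition of unity $\sum_Q\theta_Q=1$ by nonnegative bumps $\theta_Q$ on $Q$.

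Fix a ball $B_1$ that contains the unit neighborhood of the origin and of $u(\supp\,\chi)$. \emph{Keep} the finitely many $Q$ that meet $B_1$. They and their neighbors lie inside a fixed ball $B_0$.

Call $Q$ \emph{crowded} if $\dist(u_Q,Z)<\rho$. There are $O(N)$ crowded balls, each of radius $\rho/100$. Any other $Q$ contains no teacher point. It also contains fewer than $r$ student points, since otherwise one of them would be within $\delta(u_Q)/25$ of $Z$.

\emph{Step 2: grouping into $O(N)$ blocks.} The number of kept balls can be much larger than $N$, because many scales may occur. Order $Z$ by farthest-point traversal: each point maximizes the distance to its predecessors. Call that distance its \emph{insertion radius}, which is infinite for the first point. For every $t>0$, each point of $Z$ is within $t$ of a point whose insertion radius exceeds $t$.

The \emph{anchor} of $Q$ is the earliest point of $Z$ within $2\delta(u_Q)$ of $u_Q$. A kept ball is \emph{exceptional} if it is crowded, or has a neighbor that is not kept, or has a neighbor with a different anchor.

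We claim that there are $O(N)$ exceptional balls. Those of the second kind have radius $\asymp1$, so there are $O(1)$ of them. For the third kind, let $Q,Q'$ be neighbors such that the anchor $z$ of $Q$ precedes the anchor of $Q'$, and put $t=\delta(u_{Q'})$. Then $2t<|z-u_{Q'}|\lesssim t$, while some $z'\in Z$ has $|z'-u_{Q'}|\le t$. Approximating $z$ and $z'$ within $t/3$, we find two distinct points within $O(t)$ of $u_{Q'}$ whose insertion radii exceed $t/3$. The later one has insertion radius $\asymp t$. Charge the pair $(Q,Q')$ to it. By packing, each point of $Z$ is charged $O(1)$ times, which proves the claim.

For each $z\in Z$, list the kept balls with anchor $z$ in order of radius. By packing, a list has $O(1)$ balls in each dyadic range of radii. Cut the lists into consecutive \emph{blocks} as follows. An exceptional ball forms a block by itself. In the stretches that remain, close a block as soon as its balls contain at least $r$ student points, counted with multiplicity. Each point lies in $O(1)$ balls, so there are $O(N)$ blocks. Every block other than a crowded ball contains no teacher point and fewer than $2r$ student points.

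The neighbors of a non-exceptional ball are in the same list, within $O(1)$ positions of it. Hence only $O(1)$ balls of a block have a neighbor outside that block. Let $\Theta_i$ be the sum of $\theta_Q$ over block $i$. Its gradient is supported in those $O(1)$ balls, so the family $\mathcal Q_i$ of all balls meeting $\supp\,\nabla\Theta_i$ has $O(1)$ members. Since $\nabla\Theta_i=\sum_{Q\in\mathcal Q_i}\theta_Q\nabla\Theta_i$, Lemma~\ref{lem:chart}(f) applies to $\Theta_i$. Put $e_i=e(\supp\,\Theta_i)$. These supports have bounded overlap, so (c) and Cauchy--Schwarz give
\begin{equation}\label{eq:sume}
\sum_ie_i\lesssim\sqrt{NE}.
\end{equation}

\emph{Step 3: correcting each block by $O(1)$ atoms.} Define
\[
\calC_i\varphi=\nabla^2(\Theta_i\varphi)-\Theta_i\nabla^2\varphi=\nabla\Theta_i\otimes\nabla\varphi+\nabla\varphi\otimes\nabla\Theta_i+\varphi\nabla^2\Theta_i.
\]
Inscribe a regular simplex in each $Q$, and let $\ell_Q\varphi$ be the affine interpolant of $\varphi$ at its vertices. The formula
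\begin{equation}\label{eq:xi}
\ip\varphi{\xi_i}=\sum_{Q}V\big(\theta_Q\,\calC_i(\ell_Q\varphi)\big),
\end{equation}
in which only $Q\in\mathcal Q_i$ contribute, defines a measure $\xi_i$ with $O(1)$ atoms. If $\ell$ is a barycentric coordinate of the simplex in $Q$, then $\theta_Q\calC_i\ell$ is $\rho_Q^{-2}$ times a bump at scale $\rho_Q$, and it is supported in $\supp\,\Theta_i$. Since $\rho_Q\gtrsim\rho$, we get
\begin{equation}\label{eq:ximass}
|\xi_i|_1\lesssim\rho^{-3/2}e_i.
\end{equation}
Put $\kappa_i=\Theta_i\nu^\flat-\xi_i$. By Lemma~\ref{lem:chart}(b), for every smooth $\varphi$,
\[
\ip\varphi{\kappa_i}=V\Big(\Theta_i\nabla^2\varphi+\sum_{Q\in\mathcal Q_i}\theta_Q\,\calC_i(\varphi-\ell_Q\varphi)\Big).
\]
In particular $\kappa_i$ annihilates affine functions. For a test function, (d) gives $|\varphi-\ell_Q\varphi|\lesssim\rho_Q^{3/2}$ on $Q$. By (e) and (f), the argument of $V$ has norm $O(1)$, and it is supported in $\supp\,\Theta_i$. Thus (a) yields
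\begin{equation}\label{eq:kappa}
\|\sfT\kappa_i\|\lesssim e_i.
\end{equation}

Because $\sum_i\Theta_i=1$ on $B_1$, we have $\nu^\flat=\sum_i\kappa_i+\xi_*$, where $\xi_*=\sum_i\xi_i$. By linearity, $\xi_*$ is given by \eqref{eq:xi} with $\sum_i\Theta_i$ in place of $\Theta_i$. Only $O(1)$ balls, all of radius $\asymp1$, meet the support of the gradient of this sum. So $\xi_*$ has $O(1)$ atoms and $|\xi_*|_1\lesssim\sqrt E$.

\emph{Step 4: crowded balls.} Call a measure a \emph{piece} if it is written as a measure with $O(1)$ atoms, its \emph{new part}, minus fractions in $[0,1]$ of $O(r)$ atoms of $\mu^\flat$. Unless block $i$ is a crowded ball, $\kappa_i$ is a piece with new part $-\xi_i$.

Suppose block $i$ is a crowded ball $Q$ with $n_Q$ student points. Define $\Pi$ by $\ip\varphi{\Pi\kappa}=\ip{\ell_Q\varphi}\kappa$. For each atom $\kappa$ of $\Theta_i\mutrue^\flat$, split off the piece $\kappa-\Pi\kappa$, which is entirely new. What remains of $\kappa_i$ is
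\[
\xi_i'-\Theta_i\mu^\flat,\qquad\text{where }\xi_i'=\Pi(\Theta_i\mutrue^\flat)-\xi_i,
\]
and it annihilates affine functions. Apply Lemma~\ref{lem:cara} to the $n_Q+1$ vectors formed by the mass and first moment of $\xi_i'$ and of the individual atoms of $-\Theta_i\mu^\flat$. Add the resulting relations $r$ at a time. This writes the remainder as a sum of at most $n_Q/r+1$ pieces. Their new parts are nonnegative multiples of $\xi_i'$ that sum to $\xi_i'$.

All pieces obtained from $Q$ annihilate affine functions and have supports of diameter $O(\rho)$. By \eqref{eq:ximass}, the total variations of their new parts sum to $O(\rho^{-3/2}e_i+|\Theta_i\mutrue^\flat|_1)$. By Lemma~\ref{lem:chart}(d), the norms of their images under $\sfT$ sum to
\[
O\big(e_i+\rho^{3/2}(|\Theta_i\mu^\flat|_1+|\Theta_i\mutrue^\flat|_1)\big).
\]
By bounded overlap, the total number of pieces is still $O(N)$.

\emph{Step 5: return to the sphere.} A piece $\kappa$ with new part $\kappa'$ and fractions $p_m$ defines a move by $s_m=p_m\chi(\omega_m)$ and $f_\gamma=\sfT\kappa'$, using Lemma~\ref{lem:chart}(a). The even part of its increment is $\sfT\kappa$. Collect these moves over all charts. Their vectors $s$ sum to $(1,\dots,1)$. By \eqref{eq:sume}, \eqref{eq:ximass}, \eqref{eq:kappa} and Step 4, they satisfy \eqref{eq:dec3}, and the even parts of their increments satisfy \eqref{eq:dec2}. These even parts sum to $f_\nu^{\rm even}-v_*$, where $v_*$ is the sum of $\sfT\xi_*$ over the charts. The odd parts sum to $-f_\mu^{\rm odd}$.

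A linear function is represented by two neurons. Add the move with $s=0$ and increment $f_\mu^{\rm odd}=f_{\mutrue}^{\rm odd}-f_\nu^{\rm odd}$. It has $|\gamma|_1\lesssim|\mutrue|_1+\sqrt E$ and no even part. The odd parts are now vectors in $\Real^{d+1}$ that sum to zero. Lemma~\ref{lem:cara} regroups the moves into no more than as many nonnegative combinations, each of at most $d+2$ moves and each with no odd part. By the triangle inequality, the regrouped moves satisfy \eqref{eq:dec2} and \eqref{eq:dec3}.

Finally add the move with $s=0$ and increment $v_*+f_\nu^{\rm odd}$. It has $O(1)$ atoms and total variation $O(\sqrt E)$. Now \eqref{eq:dec1} holds as well.
\end{proof}

The last lemma contains the statistical estimates. Write $\bar f$ for $f$ clipped to $[-1,1]$.

\begin{Lemma}\label{lem:stat}
Suppose Assumption~\ref{ass} holds, and let $\delta\in(0,1)$. There is $C=C(d,\Lambda)$ such that, with probability at least $1-n^{-2}$, the inputs are $(C\log n/n)$-regular and every $f\in\calN_M(n^2)$ satisfies
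\begin{align}
\Lhat(f)-\Lhat(\ftrue)&\ge\tfrac12\|f-\ftrue\|_n^2-C\frac{M\log n}n,\label{eq:S2}\\
\big|\Lhat(\bar f)-\Lhat(\ftrue)-\|\bar f-\ftrue\|_{\LP}^2\big|&\le\delta\|\bar f-\ftrue\|_{\LP}^2+C\frac{M\log n}{\delta n}.\label{eq:S3}
\end{align}
\end{Lemma}

\begin{proof}
For $R\le n^2$, discretizing the weights and directions gives a $1/n$-net of $\calN_m(R)$ in the supremum norm with $n^{O(m)}$ elements. For a fixed function, each of the following three bounds fails with probability at most $2e^{-z}$.

If $|v|\le1$, Bernstein's inequality gives $\big|\|v\|_n^2-\|v\|_{\LP}^2\big|\le\frac12\|v\|_{\LP}^2+Cz/n$. Hoeffding's inequality, conditional on the inputs, gives $|\ip{y-\ftrue}{f-\ftrue}_n|\le C\|f-\ftrue\|_n\sqrt{z/n}$. Finally, $(y-\bar f)^2-(y-\ftrue)^2$ is bounded by $4$ and has variance at most $16\|\bar f-\ftrue\|_{\LP}^2$. So Bernstein's inequality gives \eqref{eq:S3} with $z$ in place of $M\log n$.

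Take a union bound over the nets. For the first bound use $R=1$, all $m\ge1$ and $z=Cm\log n$. For the other two use $z=CM\log n$. Passing from a net to the whole class changes only the constants. The first bound gives \eqref{eq:reg} by homogeneity and the density bounds. The second gives \eqref{eq:S2}, because $\Lhat(f)-\Lhat(\ftrue)=\|f-\ftrue\|_n^2-2\ip{y-\ftrue}{f-\ftrue}_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dyn}}

Write $U=\beta_jF_j$, $W^0=W_{j-1}$ and $p=M(d+2)$. Let $b\ge100$, and put
\[
L=n^8,\qquad t_0=n^{-30},\qquad T=n^b,\qquad\zeta=n^{-2b},
\]
so that $\eta=\zeta^3$. Throughout, $n$ is large. The constants $C,C'$ depend only on $d$, and $C_q$ depends only on $d$ and $q$.

\emph{Step 1: smoothing.} We have $U(W)\ge|W|^2/2$. Let $\mathbb B=\{|W|\le n^2\}$. On $\mathbb B$ we have $|f_W|\le n^4/2$ and $|\nabla_Wf_W|\le n^2$, so $|\nabla U|\le2n^7$. On each cell cut out by the hyperplanes $\{w_m^\top x_i=0\}$, the function $U$ is a polynomial, and its Hessian has norm at most $L$ on the part of the cell in $\mathbb B$.

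Extend $U$ from $\mathbb B$ by $U(\mathrm{proj}_{\mathbb B}W)+\dist(W,\mathbb B)$, and convolve with a smooth probability density supported in the ball of radius $\zeta$. The result $\Ut$ is $L$-Lipschitz and smooth, with bounded derivatives of every positive order. It satisfies $|\Ut-U|\le1$ on $\mathbb B$ and $\Ut(W)\ge|W|-2$ everywhere. Consider
\[
\dd Y_t=-\nabla\Ut(Y_t)\,\dd t+\sqrt2\,\dd\mathbf B_t,\qquad Y_0\sim N(W^0,2t_0\mathrm I),
\]
where $\mathbf B$ is a standard Brownian motion. Write the density of $Y_t$ as $h_te^{-\Ut}$.

\emph{Step 2: energy and dissipation.} The Lipschitz bound gives $h_0\le(4\pi t_0)^{-p/2}\exp(\Ut(W^0)+L^2t_0)$. By reversibility, $h_t$ is the image of $h_0$ under a Markov operator. Hence $h_t\le e^K$ for all $t$, where $K=U(W^0)+CM\log n$.

For $u\ge1$, we have $e^{-\Ut}\le e^{1-u}e^{-\Ut/u}$ on $\{\Ut\ge u\}$. Using $\Ut\ge|W|-2$, we obtain
\[
\Pr(\Ut(Y_t)\ge u)\le e^{K-u+3}(2u\sqrt p)^p.
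\]
Take $u=n^4/8-1$, and then $u=K+CM\log n$ with a large $C$. This gives, for every $t$,
\begin{equation}\label{eq:tails}
\Pr(|Y_t|\ge n^2/2)\le e^{-n^3},\qquad\Pr\big(U(Y_t)>U(W^0)+C'M\log n\big)\le n^{-4}.
\end{equation}

Let $\mathcal I_t=\int|\nabla\sqrt{h_t}|^2e^{-\Ut}$. The entropy dissipation identity \cite[Section 5.2]{BGL14} states that $\frac{\dd}{\dd t}\EE\log h_t(Y_t)=-4\mathcal I_t$. The expectation is at most $K$. By Jensen's inequality it is at least $-\log\int e^{-\Ut}\ge-CM\log n$. Thus
\begin{equation}\label{eq:fisher}
\int_0^T\mathcal I_t\,\dd t\le n^4.
\end{equation}

\emph{Step 3: unstable points carry little mass.} Let $\mathcal U$ be the open $1/L$-neighborhood of the set of points that have $U\le2n^3$ and are not $(q,A\log n,B\log n)$-stable for $U$. An escape path from such a point stays in $\frac12\mathbb B$, because $U\ge|W|^2/2$.

For each set of at most $q$ neurons, take the cubic grid of mesh $1/L$ in the subspace of their coordinates, restricted to $2\mathbb B$. Let $\mathcal V$ be the set of vertices of all these grids, and let $\mathcal G$ be the union of their edges. Both $|\mathcal V|$ and the length of $\mathcal G$ are at most $n^{C_q}$.

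Let $W\in\mathcal U$. Round the displacements along an escape path of a nearby unstable point to the grid, and erase loops. This gives a simple path in $\mathcal G$ from $0$ to some $z\in\mathcal V$, such that
\[
\Ut(W+z')\le\Ut(W)+A\log n+C_q\ \text{ for all $z'$ on the path},\qquad
\Ut(W+z)\le\Ut(W)-B\log n+C_q.
\]
Now $\sqrt{h_t}(W)$ is at most $\sqrt{h_t}(W+z)$ plus the integral of $|\nabla\sqrt{h_t}|$ along the translated path. Square this inequality, apply Cauchy--Schwarz, and multiply by $e^{-\Ut(W)}$. After enlarging $C_q$,
\[
(h_te^{-\Ut})(W)\le n^{C_q-B}\sum_{z\in\mathcal V}(h_te^{-\Ut})(W+z)+n^{C_q+A}\int_{\mathcal G}\big(|\nabla\sqrt{h_t}|^2e^{-\Ut}\big)(W+z')\,|\dd z'|.
\]
The right side no longer depends on the choice of path. Integrating over $W\in\mathcal U$ and enlarging $C_q$ again gives $\Pr(Y_t\in\mathcal U)\le n^{C_q}(n^{-B}+n^A\mathcal I_t)$.

Choose $B=\max\{C',C_q+4\}$ and $b\ge A+C_q+8$. For an independent time $t$ uniform on $[0,T)$, \eqref{eq:fisher} yields
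\begin{equation}\label{eq:unstable}
\Pr(Y_t\in\mathcal U)\le2n^{-4}.
\end{equation}

\emph{Step 4: discretization.} Consider the chain \eqref{eq:ngd} with its drift set to zero outside $\mathbb B$, and interpolate it in continuous time with the drift frozen on each step. Its drift is bounded by $L$. By Girsanov's theorem and Pinsker's inequality, its law at time $t_0$ is within $L\sqrt{t_0}=n^{-7}$ of the law of $Y_0$ in total variation. Since $|W^0|\le2n^{3/2}$, Doob's inequality shows that it stays in $\mathbb B$ until time $t_0$ with probability at least $1-n^{-4}$.

Now start this chain from the law of $Y_0$, and write $\underline t=\eta\lfloor t/\eta\rfloor$. By Girsanov's theorem, the Kullback--Leibler divergence of the law of $(Y_t)_{t\le T}$ from that of the chain is
\begin{equation}\label{eq:girs}
\frac14\,\EE\int_0^T\big|\nabla\Ut(Y_t)-(\mathbf 1_{\mathbb B}\nabla U)(Y_{\underline t})\big|^2\dd t.
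\end{equation}
The integrand is always at most $4L^2$. It is at most $4L^2\zeta^2$ unless one of the following occurs:
\[
|Y_t|\ge n^2/2,\qquad|Y_t-Y_{\underline t}|>\zeta,\qquad\min_{m,i}|w_m(t)^\top x_i|\le\zeta.
\]
Indeed, outside these events the ball of radius $\zeta$ around $Y_t$ contains $Y_{\underline t}$ and lies in $\mathbb B$ and in a single cell.

The first event is controlled by \eqref{eq:tails}. The second has probability at most $(2L^2\eta^2+4p\eta)/\zeta^2\le L\zeta$. For the third, the process $S_t=w_m(t)^\top x_i$ has drift bounded by $L$ and quadratic variation $2t$. The convex function $\psi(z)=\sqrt{z^2+\zeta^2}$ has $|\psi'|\le1$, and $\psi''\ge1/(3\zeta)$ on $[-\zeta,\zeta]$. It\^o's formula gives
\[
\frac1{3\zeta}\,\EE\int_0^T\mathbf 1\{|S_t|\le\zeta\}\,\dd t\le\EE|S_T-S_0|+LT\le4LT.
\]
There are at most $n^2$ pairs $(m,i)$, so \eqref{eq:girs} is $O(n^2L^3T\zeta)\le n^{-20}$.

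By Pinsker's inequality, and by \eqref{eq:tails} summed over the grid times, we can therefore couple the original chain with $Y$ so that, except with probability $O(n^{-4})$, it never leaves $\mathbb B$ and equals $Y_{\underline t}$ at every time $t_0+\underline t$ with $t\le T$. The duration of the stage minus $t_0$ is within $O(t_0/T)$ in total variation of $\underline t$, for $t$ uniform on $[0,T)$. So we may assume $W_j=Y_{\underline t}$ and $|Y_t-Y_{\underline t}|\le\zeta<1/L$, again except with probability $O(n^{-4})$.

By \eqref{eq:tails} and \eqref{eq:unstable}, with probability at least $1-n^{-3}$ we then have
\[
U(W_j)\le U(W^0)+BM\log n\le2n^3\qquad\text{and}\qquad Y_t\notin\mathcal U.
\]
Hence $W_j$ is $(q,A\log n,B\log n)$-stable for $U$. Dividing by $\beta_j$ proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:land}}

Put $c_m=a_m|w_m|$ and $\omega_m=w_m/|w_m|$, so that $f:=f_W=f_\mu$. Write $g=f_{\mutrue}$ with $|\mutrue|_1\le1$. Let $F$ be the regularized objective, and put $R_*=1+|W|^2+MG^2/\lambda$. Note that $MG^2=E+M\tau$.

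We choose, in this order, a small constant $c$, a large integer $r$, and then $q$, $C_0$ and $C_1$. Implicit constants never depend on $r,q,C_0,C_1$. We take $C_0\ge r$, so that $N=M/r+k\le2M/r$.

Apply Lemma~\ref{lem:dec} with $\rho^{3/2}=c\lambda/G$. Since $\sqrt{NE}\lesssim MG$, \eqref{eq:dec3} shows that each $v_i$ is a network with $O(r)$ neurons and norm $O(R_*/c)$. By hypothesis $R_*^2\upsilon\le\tau/C_1$. For $C_1$ large, \eqref{eq:reg} therefore gives
\begin{equation}\label{eq:transfer}
\|v_i\|_n^2\le2\Lambda\|v_i\|^2+\tau,\qquad E\le2\Lambda\|f-g\|_n^2+M\tau.
\end{equation}
For a move $(s,\gamma)$ with increment $v$, define its first-order gain
\[
D=2\ip{y-f}v_n+\lambda\sum_ms_m|c_m|-\lambda|\gamma|_1.
\]
We first show that the gain $D_i$ of every move $(s_i,\gamma_i)$ satisfies
\begin{equation}\label{eq:gain}
D_i\lesssim G^2+G\|v_i\|,
\end{equation}
with a constant that depends only on $d$ and $\Lambda$.

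\emph{Step 1: choosing the neurons.} Fix $i$, and let $p_0=O(1)$ bound the number of atoms of $\gamma_i$. Apply Lemma~\ref{lem:prune} $p_0$ times, each time excluding $\supp\,s_i$ and the supports already used. Let $s_0$ be the sum of the resulting vectors. The set $I=\supp\,s_0\cup\supp\,s_i$ has at most $q=O(r)$ elements, and the applications are legitimate if $C_0\ge(1+q)/c_0$.

At least $p_0$ entries of $s_0\in[-1,1]^M$ equal $1$. Let $v_0$ and $D_0$ be the increment and gain of the move $(s_0,0)$. Then $\|v_0\|^2\lesssim E/M$, and \eqref{eq:reg} gives $\|v_0\|_n^2\lesssim G^2$.

Every path below begins by \emph{balancing} the neurons in $I$, that is, by moving them to
\[
(a_m,w_m)=\big(\mathrm{sign}(c_m)\sqrt{|c_m|},\ \sqrt{|c_m|}\,\omega_m\big).
\]
This can be done continuously, with $f$ fixed and the ridge term nonincreasing. A balanced neuron depends continuously on its weight $c_m\in\Real$ and contributes $\lambda|c_m|$ to $F$. When its weight is zero it is at the origin, and it can leave in any direction.

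\emph{Step 2: the price of freeing neurons.} For $t\in[-1,1]$, replace each $c_m$ by $(1-ts_{0,m})c_m$. After balancing, this changes $F$ by
\[
\Delta(t)=-tD_0+t^2\|v_0\|_n^2.
\]
If $\Delta(-1)<-\tau$, convexity gives $\Delta\le0$ on $[-1,0]$, which contradicts stability. Hence
\[
\Delta(1)=2\|v_0\|_n^2-\Delta(-1)\le2\|v_0\|_n^2+\tau\lesssim G^2.
\]
For $C_1$ large, convexity gives $\Delta<C_1G^2$ on $[0,1]$. At $t=1$, at least $p_0$ neurons are at the origin.

\emph{Step 3: using the free neurons.} From that point, for $t\in[0,1]$, replace $c_m$ by $(1-ts_{i,m})c_m$ on $\supp\,s_i$, and let the free neurons carry $t\gamma_i$. The total change of $F$ after balancing is
\[
\Psi(t)=\Delta(1)-tD_i+2t\ip{v_0}{v_i}_n+t^2\|v_i\|_n^2.
\]
Suppose $\Psi(t)<-\tau$ for some $t$. By convexity, $\Psi\le\max\{\Delta(1),0\}$ on $[0,t]$. The concatenated path then changes only the neurons in $I$, stays below $F(W)+C_1G^2$, and ends below $F(W)-\tau$. This contradicts stability.

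So $tD_i\le O(G^2)+2t^2\|v_i\|_n^2$ for all $t\in[0,1]$. Taking $t=G/(G+\|v_i\|_n)$ and using \eqref{eq:transfer} proves \eqref{eq:gain}.

\emph{Step 4: summation.} By \eqref{eq:dec1} and the identity $2\ip{y-f}{g-f}_n=\Lhat(f)-\Lhat(g)+\|f-g\|_n^2$,
\[
\sum_iD_i=\Lhat(f)-\Lhat(g)+\|f-g\|_n^2+\lambda|\mu|_1-\lambda\sum_i|\gamma_i|_1.
\]
On the other hand, \eqref{eq:gain} and \eqref{eq:dec2} give
\[
\sum_iD_i\le C\big(NG^2+G\sqrt{NE}+c\lambda(|\mu|_1+1)\big),
\]
where $C$ depends on neither $c$ nor $r$. Fix $c=1/(2C)$. By \eqref{eq:dec3}, $\lambda\sum_i|\gamma_i|_1\lesssim G\sqrt{NE}+\lambda$. Also $NG^2+G\sqrt{NE}\lesssim r^{-1/2}MG^2$. Therefore
\[
\Lhat(f)-\Lhat(g)+\|f-g\|_n^2+\frac\lambda2|\mu|_1\le C'r^{-1/2}(E+M\tau)+C'\lambda,
\]
with $C'$ independent of $r$. Fix $r$ so that $C'r^{-1/2}\le1/(2\Lambda)$. By \eqref{eq:transfer}, the term in $E$ is absorbed by $\|f-g\|_n^2$, and we obtain
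\[
\Lhat(f)+\frac\lambda2|\mu|_1\le\Lhat(g)+M\tau+C'\lambda.
\]
Finally, balancing neuron $m$ alone lowers $F$ by $\frac\lambda2(a_m^2+|w_m|^2)-\lambda|c_m|$. By stability this is at most $\tau$. Summing over $m$ gives $\frac\lambda4|W|^2\le\frac\lambda2|\mu|_1+\frac12M\tau$, and the proposition follows. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q,C_0,C_1$ from Proposition~\ref{prop:land} and $B=B(d,q)$ from Proposition~\ref{prop:dyn}. Put $C_2=2C_1(B+1)$. These constants, and the implicit constants below, depend only on $d$ and $\Lambda$. Let $g\in\calN_k$ minimize $\|g-\ftrue\|_{\LP}^2$, and call the minimum $e_*$.

Let $\delta\in(0,1/2)$, to be chosen at the end in terms of $d,\Lambda,\varepsilon$. For a sufficiently large constant $C_3=C_3(d,\Lambda)\ge1$, put
\[
A=\frac{C_3}\delta,\qquad\lambda_*=\delta e_*+\frac{C_3}{\delta^2}\frac{M\log n}n.
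\]
Choose $b$ as in Proposition~\ref{prop:dyn} for this $A$.

\emph{The good event.} For large $n$ we have $F_0(W_{-1})\le9/4+\lambda_0/2\le\lambda_0$. Also $F_{j+1}\le F_j$ pointwise. So, as long as the conclusion of Proposition~\ref{prop:dyn} has held in the earlier stages,
\[
\beta_jF_j(W_{j-1})\le n(1+2B)\lambda_0\le n^3,
\]
and the proposition applies to stage $j$ conditionally on the past. With probability at least $1-1/n$, its conclusion holds in all stages and the event of Lemma~\ref{lem:stat} occurs. We work on this event.

Then $|W_j|^2\le2(1+2B)n$, so $f_{W_j}\in\calN_M(n^2)$. Each $W_j$ has a density, and so it is almost surely generic.

\emph{Induction over the stages.} Consider the statement
\begin{equation}\label{eq:ind}
F_j(W_{j-1})\le\Lhat(g)+C_2\lambda_j.
\end{equation}
It holds for $j=0$. We show that if it holds for $j$ and $\lambda_j\ge\lambda_*$, then it holds for $j+1$.

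By Proposition~\ref{prop:dyn}, $F_j(W_j)\le\Lhat(g)+(C_2+B)\lambda_j$. Since $\bar g=g$, \eqref{eq:S3} gives $\Lhat(g)-\Lhat(\ftrue)\lesssim\lambda_j/\delta$. Applying \eqref{eq:S2} to $f_{W_j}$ and to $g$, we get
\[
\|f_{W_j}-\ftrue\|_n^2+\|g-\ftrue\|_n^2+\lambda_j|W_j|^2\lesssim\lambda_j/\delta.
\]
In particular $|W_j|^2\lesssim1/\delta$, and \eqref{eq:reg} yields
\[
\|f_{W_j}-g\|^2\lesssim\frac{\lambda_j}\delta+\frac{M\log n}{\delta^2n}\lesssim\frac{\lambda_j}\delta.
\]
None of these implicit constants depends on $C_3$.

We apply Proposition~\ref{prop:land} with $\lambda=\lambda_j$ and $\tau=B\log n/\beta_j=B\lambda_j/M$. We have $G^2\lesssim\lambda_j/(\delta M)=\log n/(\delta\beta_j)$. For $C_3$ large this gives $C_1G^2\le A\log n/\beta_j$, so $W_j$ has the required stability. Moreover,
\[
C_1(1+|W_j|^2+MG^2/\lambda_j)^2\upsilon\lesssim\frac{\log n}{\delta^2n},
\qquad\text{whereas}\qquad\tau\ge\frac{C_3\log n}{\delta^2n}.
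\]
So the remaining hypothesis also holds for $C_3$ large. Since $\lambda_{j+1}=\lambda_j/2$, the conclusion of Proposition~\ref{prop:land} reads
\[
F_{j+1}(W_j)\le\Lhat(g)+C_1(B+1)\lambda_j=\Lhat(g)+C_2\lambda_{j+1}.
\]
This is \eqref{eq:ind} for $j+1$.

\emph{The remaining stages.} We have $\lambda_J\le2M\log n/n<\lambda_*$. Let $j_*\le J$ be the first index with $\lambda_{j_*}<\lambda_*$. Then \eqref{eq:ind} holds for $j_*$. The stages from $j_*$ on raise the objective by at most $B\sum_{j\ge j_*}\lambda_j\le2B\lambda_*$ in total. Clipping does not increase the empirical risk, so
\[
\Lhat(\fhat)\le F_J(W_J)\le\Lhat(g)+(C_2+2B)\lambda_*.
\]
Applying \eqref{eq:S3} to $f_{W_J}$ and to $g$ gives
\[
(1-\delta)\|\fhat-\ftrue\|_{\LP}^2\le\big(1+(1+C_2+2B)\delta\big)e_*+O\Big(\frac{M\log n}{\delta^2n}\Big).
\]
Taking $\delta$ to be a sufficiently small constant multiple of $\varepsilon$ proves the theorem.
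\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The failure event in Theorem~\ref{thm:main} contributes at most $4/n$ to the expected risk, and this proves (i). For (ii) it suffices to show that, for large $k$,
\begin{equation}\label{eq:approx}
\min_{g\in\calN_k}\|g-\ftrue\|^2\lesssim k^{1-2\alpha-3/d}\qquad(\ftrue\in\calF_\alpha),
\end{equation}
and to apply the theorem with $k=\lfloor M/C_0\rfloor$. We use stratified sampling, following \cite{Mat96,SX24}.

By truncating the series far out, we may assume that it is finite. Keep its first $N$ terms. The rest is a measure of total variation $V\lesssim N^{1-\alpha}$. Partition $\Sd$ into $O(N)$ cells of diameter at most $h=N^{-1/d}$. Splitting atoms where necessary, write the rest as a sum of $O(N)$ measures, each of one sign, supported in one cell, and of total variation at most $V/N$.

For each of these measures, consider the polytope of measures on the same atoms that have the same sign, mass and first moment. Its vertices have at most $d+2$ atoms. Independently replace each measure by a random vertex whose expectation is that measure.

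A replacement preserves the first moment, so it does not change the network at any $x$ for which $\omega^\top x$ has constant sign on the cell. The other inputs $x$ have measure $O(h)$. For them $|\omega^\top x|\le h$ on the cell, so the change is $O(hV/N)$. The changes are independent and centered, so the expected squared error is
\[
O\big(N(V/N)^2h^3\big)=O(N^{1-2\alpha-3/d}).
\]
The resulting network has $O(N)$ neurons and norm at most $1/2$. Taking $N$ to be a small multiple of $k$ proves \eqref{eq:approx}.
\end{proof}

\end{document}
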